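# Stochastic Quadratic Programs with Finitely Many Scenarios and a Bounded First Stage Are Stochastic Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ariyawansa and Zhu [1] treat two-stage stochastic quadratic programs (SQPs) as a class lying between stochastic linear programs (SLPs) and stochastic semidefinite programs (SSDPs). We ask whether the quadratic terms add any modelling power. Consider a convex SQP with finitely many scenarios, and a polytope of first-stage decisions on which its recourse is finite. We prove that on this polytope the objective is exactly that of an SLP with one second-stage variable, fixed matrices and a bounded random right-hand side. The SLP generally needs an infinite event space, and we give no polynomial bound on its size. The proof writes $\frac12\|z\|^2$, on a compact set, as the mean of a random convex polyhedral function whose subgradients respect finitely many prescribed hyperplanes. The corresponding statement for SSDPs is false.

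**AMS Subject Classifications:** 90C15, 90C20, 90C31, 52A41

**Keywords:** Stochastic Programming, Quadratic Programming, Recourse Function, Hyperplane Arrangement, Random Utility

## 1 Introduction

We write $\|\cdot\|$ for the Euclidean norm, $U\succeq0$ when $U$ is symmetric positive semidefinite, and $\mathbf 1$ for a vector of ones. We put $q(z):=\frac12\|z\|^2$. A map is *piecewise affine* (PA) if it is continuous and is affine on each of finitely many polyhedra covering its domain.

The data of an SQP are deterministic $C\succeq 0$, $c$, $A$, $b$ and random $H\succeq0$, $d$, $T$, $W$, $h$. The problem is

$$\text{minimize }\ \tfrac12x^TCx+c^Tx+\mathbb E[Q(x,\omega)]\quad\text{subject to }\ Ax\ge b,\tag{1}$$

where $Q(x,\omega)$ is the optimal value of

$$\text{minimize }\ \tfrac12y^TH(\omega)y+d(\omega)^Ty\quad\text{subject to }\ T(\omega)x+W(\omega)y\ge h(\omega).\tag{2}$$

Models of this kind go back to Rockafellar and Wets [15]. In [1], SLPs appear as the case $C=0$, $H=0$, and SQPs are handled with tools developed for SSDPs in [2].

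An SLP with a finite event space has a polyhedral objective. However, the definition (1, 2) in [1] allows any event space, and integration creates curvature. For example,

$$\int_{-B}^{B}|v-\theta|\,d\theta=v^2+B^2\qquad(|v|\le B).\tag{3}$$

So we ask: *is every SQP already an SLP, with the same first-stage variables and the same objective function?*

Applying (3) to the cost in (2) does not answer this. If $\theta$ is observed after $y$ is chosen, the problem has three stages. If $\theta$ is observed first, $y$ can adapt to it and the optimal value may drop. We need a random polyhedral cost with the right mean, such that knowing its realization is of no use in choosing $y$.

We construct such a cost for arbitrary $H\succeq0$, $d$ and $W$, valid on any polytope of right-hand sides where the optimal value is finite. This answers the question positively under Assumptions 1 and 2 below. The recourse function need not be smooth or strictly convex.

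The closest earlier results that we know concern special structure. Beale [3] observed that simple recourse with uniformly distributed right-hand sides leads to separable piecewise quadratic costs. For minimum-norm problems over base polytopes and for total variation problems, the threshold functions $\sum_i|z_i-\theta|$ have the property we need; see Fujishige [8] and Chambolle and Darbon [5]. That construction depends on permutation symmetry.

For general data, Ben-Tal and Nemirovski [4] approximate quadratic problems by small linear programs, but the result is not exact. Hempel, Goulart and Lygeros [9] reproduce PA solution maps by linear programs, without reproducing the quadratic optimal values. Cui, Chang, Hong and Pang [7] represent piecewise linear-quadratic functions through elementary ones, using operations that do not preserve convexity. Averages of polytopes are studied by Hug and Reichert [11], and Johansen's work on extremal convex functions [12] shows that convexity alone does not guarantee such a decomposition. We know of no earlier exact result for general quadratic recourse.

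In §2 we state the result and reduce it to a theorem about $q$. Three auxiliary families of PA maps are built in §3 and combined in §4. In §5 we give a consequence for projections and an obstruction for SSDPs.

## 2 A Linear Equivalent for SQPs

### 2.1 Formulation

Let $X$ be a nonempty polytope of first-stage decisions.

**Assumption 1.** The quadruple $(H,d,T,W)$ takes finitely many values, and $h$ is bounded.

**Assumption 2.** For every $x\in X$, $Q(x,\omega)$ is finite almost surely.

If there are finitely many scenarios, $\{x:Ax\ge b\}$ is bounded and (1) has a finite optimal value, then $X$ can be the whole feasible set of (1, 2).

**Theorem 1.** *Under Assumptions 1 and 2 there are a deterministic matrix $\tilde T$ and a bounded random vector $\tilde h$ such that, for all $x\in X$,*

$$\tfrac12x^TCx+\mathbb E[Q(x,\omega)]=\mathbb E\Big[\min\{y\in\mathbb R:\ \tilde Tx+\mathbf 1y\ge\tilde h\}\Big].$$

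Theorem 1 rests on the following statement.

**Theorem 2.** *Let $\ell_i(z)=a_i^Tz-b_i$ with $\|a_i\|=1$ for $i=1,\dots,m$, and let $Y_0\subset\mathbb R^n$ be compact. There are vectors $g_1,\dots,g_N$ and a bounded random vector $\zeta$ such that $\phi(z):=\max_j(g_j^Tz+\zeta_j)$ has these properties.*

(a) *$\mathbb E[\phi(z)]=q(z)$ for all $z\in Y_0$.*

(b) *Almost surely, for all $z\in Y_0$, all $g\in\partial\phi(z)$ and all $i$,*
$$\ell_i(z)\ge0\Rightarrow\ell_i(g)\ge0,\qquad \ell_i(z)\le0\Rightarrow\ell_i(g)\le0 .$$

### 2.2 Reduction of Theorem 1 to Theorem 2

**Lemma 1.** *Fix $H\succeq0$, $d$ and $W$. Let $\Psi(w):=\min\{\frac12y^THy+d^Ty:Wy\ge w\}$ be finite on a polytope $\mathcal W$. There are vectors $g_j$ and a bounded random $\zeta$ such that, almost surely and for every $w\in\mathcal W$, each minimizer $y$ of this problem also solves*

$$\text{minimize }\ \max_j\,(g_j^TH^{1/2}y+\zeta_j)+d^Ty\quad\text{subject to }\ Wy\ge w .\tag{4}$$

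*The expected optimal value of (4) is $\Psi(w)$.*

*Proof.* Put $z=H^{1/2}y$. The optimality conditions at one point of $\mathcal W$ give $d=W^T\lambda_0-H^{1/2}z_0$ with $\lambda_0\ge0$. Hence every $y$ feasible for $w$ has cost at least $q(z)-z_0^Tz+\lambda_0^Tw$. The convex function $\Psi$ is bounded above on $\mathcal W$, so all optimal $z$ lie in one compact set $Y_0$.

For each set $I$ of rows of $W$, choose finitely many generators $e$ of the cone $\{e:W_Ie\ge0\}$. Apply Theorem 2 to those functions $z\mapsto e^T(H^{1/2}z+d)$ that are not constant, after normalizing them.

Let $y$ be optimal with active set $I$. Then $e^T(H^{1/2}z+d)\ge0$ for the generators belonging to $I$. By (b), the same inequalities hold with $z$ replaced by any $g\in\partial\phi(z)$. These are optimality conditions for (4). Now take expectations and use (a). ∎

*Proof of Theorem 1.* Fix a value of $(H,d,T,W)$ having positive probability. By the lower bound in the last proof, $\Psi$ is finite on the polyhedral cone of feasible right-hand sides. Almost surely, all the vectors $h-Tx$ with $x\in X$ lie in the intersection $\mathcal W$ of this cone with a fixed cube.

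Apply Lemma 1, taking $\zeta$ independent of $\omega$. Problem (4) is a linear program with fixed matrix and costs. By duality, its value is the maximum of finitely many fixed linear functions of $(w,\zeta)$. Treat $\frac12x^TCx=\min\{\frac12y^TCy:y=x\}$ in the same way and add.

We obtain a uniformly bounded random function $G$ on $X$ with the required mean. It is a maximum of affine functions whose gradients lie in a fixed finite set $\{\tilde g_j\}$. Give $\tilde T$ the rows $-\tilde g_j^T$, and put $\tilde h_j:=\min_{x\in X}(G(x)-\tilde g_j^Tx)$. ∎

## 3 Characteristics of Three Auxiliary Families

The plan for Theorem 2 is as follows. A map $\rho_s$ collapses a thin neighbourhood of each hyperplane $Z_i:=\{\ell_i=0\}$. Any function of $\rho_r-\rho_{\Lambda r}$ then has zero normal derivative on $Z_i$. Integrated over $r$, the squares of these differences give $q\ln\Lambda$ plus an error independent of $\Lambda$. The cost of making them convex is also independent of $\Lambda$. For large $\Lambda$, the main term can pay for both.

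Fix a cube $Y$ whose interior contains $Y_0$ and its projections onto all $Z_i$. Fix a cube $Y'$ whose interior contains all points within distance $1$ of $Y$.

A *flat* is a nonempty intersection of some of the $Z_i$, with $\mathbb R^n$ included. For a flat $L$, let $P_L$ be the orthogonal projection onto $L$, and let $L^\perp$ be its space of normal vectors. Put

$$N_s(z):=\operatorname{span}\{a_i:|\ell_i(z)|<s\},\qquad L_s(z):=\bigcap\{Z_i:|\ell_i(z)|<s\}.$$

There are only finitely many subsystems of the equations $\ell_i=0$. So there are $s_1\in(0,1]$ and $C_0\ge1$ with

$$L_s(z)\ne\emptyset,\qquad \operatorname{dist}(z,L_s(z))\le C_0s\qquad(0<s\le2s_1).\tag{5}$$

The set where a PA map is not locally affine is a finite union of polyhedra of codimension one. We call these *creases*, and we call the hyperplanes they span *walls*. The *jump* of a function at a generic point of a crease is the increase of its unit normal derivative. We use two elementary facts.

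- A PA function on a convex polyhedron is convex if and only if all its jumps are nonnegative.
- Each wall of $F\circ G$ is a wall of $G$, or is the preimage of a wall of $F$ under an affine piece of $G$.

For a map of $(z,s)$, a wall is *moving* if $s$ has a nonzero coefficient in its equation. Gradients are taken with respect to $z$.

A PA function is *$\alpha$-Neumann* if, for every $i$, its derivative along $a_i$ equals $\alpha b_i$ near each point of $Z_i$. For a function of $(z,s)$, we require this near points with $s>0$.

### 3.1 A family of collapsing maps

**Lemma 2.** *Let finitely many hyperplanes through the origin of a Euclidean space be given. There is a PA self-map $k$ of the space that vanishes near $0$, is the identity outside a bounded set, maps each of the hyperplanes into itself, and has no wall through $0$.*

*Proof.* Cover the unit sphere by finitely many open caps $\{v:p^Tv>\theta_p\}$, where $\|p\|=1$ and $0<\theta_p<1$. Choose them so that the closure of each cap meets only hyperplanes containing its centre $p$. These conditions persist under small changes of $\theta=(\theta_p)$.

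The polytope $P:=\{v:p^Tv\le\theta_p\ \forall p\}$ lies in the open unit ball. If the constraint indexed by $p$ is active at $v\in P$, then $v/\|v\|$ is in the corresponding cap. So if $v$ lies in one of the hyperplanes $Z$, then $p\in Z$. For $t>0$, the optimality conditions for projecting a point of $Z$ onto $tP\cap Z$ are therefore also those for projecting it onto $tP$. Thus projection onto $tP$ maps $Z$ into $Z$.

Choose distinct numbers $c_p>0$ and put
$$t(v):=\max\{0,\ \max_p(2p^Tv/\theta_p-c_p)\}.$$
Let $k(v)$ be the projection of $v$ onto $t(v)P$. Then $k$ vanishes near $0$, is the identity for large $v$, and preserves the hyperplanes.

We have $v-k(v)=S\big((p^Tv-t(v)\theta_p)_p\big)$, where $S(w)$ is the shortest vector $e$ with $p^Te\ge w_p$ for all $p$. The map $S$ is PA and positively homogeneous, and does not depend on $\theta$. Its walls are the kernels of finitely many linear forms $\lambda$. Choose $\theta$ with $\lambda(\theta)\ne0$ for all of them.

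The walls of $t$ miss $0$, because its affine pieces have distinct constant terms. Every other wall of $k$ has an equation with constant term $c_p\lambda(\theta)\ne0$. ∎

**Lemma 3.** *There are $\eta\in(0,\frac12]$ and a PA map $(z,s)\mapsto\rho_s(z)$ from $\mathbb R^n\times[0,1]$ to $\mathbb R^n$ with the following properties, where $\sigma_s(z):=z-\rho_s(z)$.*

(i) *$\|\sigma_s(z)\|\le s$ and $\sigma_s(z)\in N_s(z)$.*

(ii) *If $L$ is a flat and $\operatorname{dist}(z,L)\le\eta s$, then $\rho_s(z)=\rho_s(P_Lz)\in L$.*

(iii) *For each flat $L$ there is a positively homogeneous PA map $\sigma^L$ of $(z-P_Lz,s)$, with values in $L^\perp$, such that $\sigma=\sigma^L$ near $(z_0,0)$ whenever $L$ is the smallest flat containing $z_0$.*

(iv) *All walls of $\rho$ are moving.*

*Proof.* List the proper flats $L_1,L_2,\dots$ in order of nondecreasing dimension. Apply Lemma 2 in $L_j^\perp$ to the hyperplanes containing $L_j$, obtaining $k_j$. Put

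$$k_{j,s}(z):=P_{L_j}z+\epsilon_js\,k_j\!\left(\frac{z-P_{L_j}z}{\epsilon_js}\right),\qquad k_{j,0}(z):=z.$$

Define $\rho^0_s:=\mathrm{id}$ and $\rho_s^j:=\rho_s^{j-1}\circ k_{j,s}$, choosing the $\epsilon_j>0$ successively and sufficiently small. The last of these maps is $\rho$.

We show by induction that $\rho^j_s(Z_i)\subset Z_i$ for all $i$, and that for some $\eta_j>0$ we have $\rho^j_s=\rho^j_s\circ P_{L_l}$ within distance $\eta_js$ of $L_l$, for every $l\le j$.

Let $L'$ be a flat not containing $L_j$, and let $\operatorname{dist}(z,L')\le\epsilon_js$. We claim that $\rho^j_s(z)=\rho^{j-1}_s(z)$. If $k_{j,s}$ moves $z$, then $z$ is within $O(\epsilon_js)$ of both flats. By (5), $L'\cap L_j$ is an earlier flat $L_l$, and both $z$ and $k_{j,s}(z)$ are within $O(\epsilon_js)\le\eta_{j-1}s$ of it. They have the same projection onto $L_l$, which proves the claim.

The claim gives the induction step for earlier flats and for hyperplanes not containing $L_j$. For $L_j$ and the hyperplanes containing it, the step follows from the properties of $k_j$. This proves (ii).

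The map $k_{j,s}$ moves only points within $O(\epsilon_js)$ of $L_j$, and moves them by $O(\epsilon_js)$ along $L_j^\perp$. This gives (i). Near $(z_0,0)$ only the maps with $L_j\supset L$ act, which gives (iii). Finally, the walls of $k_{j,s}$ are moving by Lemma 2. Since $\partial_sk_{j,s}=O(\epsilon_j)$, the preimages of the moving walls of $\rho^{j-1}$ are moving too. ∎

For $0<s\le s_1$ define

$$\tau_s(z):=p^T\sigma_s(z)\ \ \text{with } p\in L_s(z),\qquad \Delta_s:=q-q\circ\rho_s-\tau_s,\qquad D_s:=q\circ\sigma_s-\Delta_s .$$

By Lemma 3(i), the choice of $p$ does not matter. Put $\tau_0:=0$ and $\delta:=\eta/C_0$.

**Lemma 4.**

(i) *On $Y'\times[0,s_1]$, $\tau$ is PA, and its creases are among those of $\rho$. Also $a_i^T\nabla\tau_s=b_i$ where $|\ell_i|<\eta s$.*

(ii) *$\Delta_s=O(s^2)$. For some $C_1$, the maps $\rho_s$, $\tau_s$, $\Delta_s/s$ and $(q\circ\sigma_s)/s$ are $C_1$-Lipschitz on $Y$.*

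(iii) *If $0<r\le\delta R$ and $R\le s_1$, then*
$$q(\rho_r-\rho_R)=q\circ\sigma_R-\Delta_r=D_R+\Delta_R-\Delta_r .\tag{6}$$

*Proof.* Near $(z,s)$ with $s>0$, one point $p$ serves in the definition of $\tau$: the projection of $z$ onto $L_{2s}(z)$. Near $(z_0,0)$, the point $p=z_0$ serves. Together with Lemma 3(ii), this gives (i).

Locally $\Delta_s=\sigma_s^T(z-p)-q(\sigma_s)$ with $\|z-p\|=O(s)$, which gives (ii).

For (iii), (5) and Lemma 3(ii) give $\rho_R(z)\in L_r(z)$. So $\sigma_r^T\rho_R=\tau_r$, and
$$q(\rho_r-\rho_R)=q(\rho_r)+\tau_r-z^T\rho_R+q(\rho_R)=q(\sigma_R)-\Delta_r.\qquad∎$$

Three applications of (6) give, for $s\le\delta s_1$,

$$D_s=q(\rho_{\delta s}-\rho_s)+q(\rho_s-\rho_{s/\delta})-q(\rho_{\delta s}-\rho_{s/\delta}).\tag{7}$$

### 3.2 A convex family

We glue local convex functions by taking a maximum, as in Richberg [14]. The covers used here and in Lemma 2 are a simple form of the protecting balls of mesh generation [6].

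**Lemma 5.** *There is a convex PA function $(z,s)\mapsto\Gamma_s(z)$ on $Y'\times[0,1]$ such that:*

(i) *$\Gamma\pm f$ is convex for every coordinate $f$ of $\sigma$;*

(ii) *$\Gamma$ is $\alpha_0$-Neumann for some $\alpha_0$;*

(iii) *if $L$ is the smallest flat containing $z_0$, then near $(z_0,0)$, $\Gamma$ is a function of $(P_Lz,s)$ plus a function of $(z-P_Lz,s)$;*

(iv) *all walls of $\Gamma$ are moving.*

*Proof.* We first construct, by induction on the codimension of $L$, convex and positively homogeneous PA functions $\Gamma^L$ of $(z-P_Lz,s)$, $s\ge0$. They will have only moving walls and will satisfy:

- (A) $\Gamma^L\pm f$ is convex for every coordinate $f$ of $\sigma^L$.
- (B) $\Gamma^L$ is $0$-Neumann for the hyperplanes containing $L$.
- (C) If $L'$ is the smallest flat containing $L$ and $z_0$, then $\Gamma^L-\Gamma^{L'}$ is constant along $L'^\perp$ near $(z_0,0)$.

Put $\Gamma^{\mathbb R^n}:=0$. For the induction step, place the origin in $L$ and retain only the hyperplanes containing $L$. By homogeneity and Lemma 3, $\sigma^L$ is $0$-Neumann, has only moving walls, and agrees with $\sigma^{L'}$ near the points $(z_0,0)$ in (C).

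Let $\Sigma$ be the unit hemisphere of $L^\perp\times[0,\infty)$. To each $p=(z,s)\in\Sigma$ assign a function $G_p$ as follows.

- If $s>0$, take a large multiple of $\sum|\lambda|$. Here $\lambda$ ranges over linear forms defining the creases of $\sigma^L$ through $p$. Each such form is constant along $a_i$ if $z\in Z_i$.
- If $s=0$, take $\Gamma^{L''}$, where $L''\supsetneq L$ is the smallest flat containing $L$ and $z$.

Choose an open cap $U_p=\{w\in\Sigma:p^Tw>\theta_p\}$, $0<\theta_p<1$, so small that $G_p\pm f$ is convex on the cone over it. Require also that $U_p$ meet a hyperplane $Z_i\times\mathbb R$, or the hyperplane $\{s=0\}$, only if that hyperplane contains $p$. Take a finite subcover and put

$$\Gamma^L(w):=\max_p\big(\alpha\,p^Tw/\theta_p+G_p(w)+\epsilon_ps\big),\qquad w=(z,s),\tag{8}$$

where $|\epsilon_p|\le1$. On $\Sigma$, $\max_pp^Tw/\theta_p$ is bounded below by a number greater than $1$. So for large $\alpha$, an index $p$ is maximal at $w\in\Sigma$ only if $w\in U_p$.

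Thus $\Gamma^L\pm f$ is locally a maximum of convex functions where $s>0$, which gives (A). If $w\in Z_i\times\mathbb R$, then all maximal $p$ lie in this hyperplane, which gives (B).

Condition (C) is trivial for $z_0\in L$. Otherwise, every index maximal at $(z_0,0)$ has the form $p=(z,0)$ with $z\in L'$. Then $p^Tw$ is constant along $L'^\perp$. So is $G_p-\Gamma^{L'}$ near $(z_0,0)$, by (C) for $L''$. This gives (C).

For generic $\epsilon_p$, affine pieces from different terms of (8) have different coefficients of $s$. Hence all walls are moving, and the induction is complete.

To obtain $\Gamma$, repeat the construction on $Y'\times[0,1]$, using $\sigma$ and all the hyperplanes. For $s>0$ the forms $\lambda$ are now affine. For $p=(z,0)$ take $G_p:=\Gamma^L$, where $L$ is the smallest flat containing $z$. Replace the caps by balls with centre $p$ and radius $\theta_p$. Replace $p^Tw/\theta_p$ in (8) by
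$$p^Tw-\tfrac12\|p\|^2+\tfrac12\theta_p^2,$$
which exceeds $\frac12\|w\|^2$ exactly on the ball.

The same arguments give (i) and (iv). They give (ii) with $\alpha_0=\alpha$, because the displayed function has derivative $b_i$ along $a_i$ when $p\in Z_i\times\mathbb R$. They also show that $\Gamma-\Gamma^L-\alpha z_0^T(z-P_Lz)$ is constant along $L^\perp$ near $(z_0,0)$, which is (iii). ∎

The maps $\rho_s$ have only finitely many Jacobians. So by (i) there is $\kappa>0$ such that $\Gamma_s$ has jump at least $\kappa$ on every crease of $\rho_s$. From now on we fix

$$M:=10C_1/\kappa .$$

### 3.3 The error family

The error to be cancelled is the integral of $2M\Gamma_s+D_s/s$. We express it through PA functions whose walls move at a speed bounded away from zero.

**Lemma 6.** *There are constants $\alpha$, $\Xi>0$, $C_2\ge1$, $s_0\in(0,\delta s_1]$ and a PA function $F(z,s,t)$ on $Y'\times\{0\le s\le s_0,\ |t|\le\Xi s\}$ with the following properties. Here $0<s,u\le s_0$, and $F^u:=F(\rho_u(\cdot),s,t)+\alpha\tau_u$ on $Y$.*

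(i) *$\int_{-\Xi}^{\Xi}F(z,s,\xi s)\,d\xi=2M\Gamma_s(z)+D_s(z)/s$.*

(ii) *$a_i^T\nabla F^u=\alpha b_i$ where $|\ell_i|<\eta u$.*

(iii) *$F^u=F$ if $s\ge C_2u$. In all cases $\nabla(F^u-F)(z)\in N_{C_2u}(z)$, wherever this gradient exists.*

(iv) *Each wall of $F(\cdot,s,\xi s)$ has an equation $w^Tz=c_0+(c_1+c_2\xi)s$, where $(w,c_0,c_1,c_2)$ comes from a fixed finite list and $|c_1+c_2\xi|\ge1/C_2$.*

*Proof.* By (7), $D_s=\sum_{k=1}^{3n}\pm\frac12\chi_k^2$, where the $\chi_k(z,s)$ are the coordinates of the three differences.

Call $(z,s)$ *active* if some $|\ell_i(z)|$ lies in $[\delta^2s,s/\delta]$. This is a closed condition. At an inactive point, $L:=L_u(z)$ is the same flat for all $u$ in that interval. By (5) and Lemma 3(i, ii), the three maps $\rho_{\delta s},\rho_s,\rho_{s/\delta}$ then send $z$ to $P_Lz$. So every $\chi_k$ vanishes at inactive points.

Writing mid for the median of three numbers, put
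$$\gamma(z,s):=\gamma_0\sum_i\operatorname{mid}\big(\delta^2s/2,\ |\ell_i(\rho_{\epsilon s}(z))|,\ 2s/\delta\big).$$
Since $\partial_s\rho_{\epsilon s}=O(\epsilon)$, all walls of $\gamma$ are moving for small $\epsilon$.

The operator $1-s\partial_s$ annihilates the clipped terms of the sum. For small $\epsilon$ it gives at least $\delta^2s/4$ on each unclipped term, and every active point has an unclipped term. Also $(1-s\partial_s)\chi_k=O(s)$. So we can fix $\gamma_0$ such that

$$(1-s\partial_s)(\gamma+\vartheta\chi_k)\ge s\qquad(\vartheta=0,\pm1)\tag{9}$$

at active points where $\gamma$ and $\chi_k$ are locally affine.

Choose $\Xi$ with $\gamma+|\chi_k|\le\Xi s$ for all $k$. Put $\alpha:=M\alpha_0/\Xi$ and

$$F(z,s,t):=\frac M\Xi\Gamma_s(z)+\sum_k\pm\tfrac12\big(|\chi_k|-|\gamma-t|\big)_+ ,$$

with the same signs as in $D_s$. Since $\int(|\chi|-|\gamma-t|)_+dt=\chi^2$, (i) holds. Part (ii) follows from Lemmas 3(ii) and 4(i).

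For (iv), take $s_0$ so small that no wall of $\Gamma$, $\gamma$ or $\chi_k$ is of the form $\{s=\text{const}\}$ with constant in $(0,s_0]$. Their remaining walls have the required form with $c_2=0$. Now use
$$(|\chi|-|v|)_+=\tfrac12|v+\chi|+\tfrac12|v-\chi|-|v|.$$
It shows that any other crease of $F(\cdot,s,t)$ consists of active points satisfying an equation $\gamma+\vartheta\chi_k=t$. If the left side is locally $w^Tz-c_0-c_1s$, the wall is $w^Tz=c_0+(c_1+\xi)s$. Inequality (9) says that $c_1+\xi\ge1$.

It remains to prove (iii). Cut $Y'\times[0,1]$ into polytopes on which $\Gamma$ is affine and each $\ell_i$ has constant sign. Suppose $a_i^T\nabla\Gamma\ne\alp_0b_i$ on one of them. By Lemma 5(ii), each of its vertices has $s=0$ or $\ell_i\ne0$. So $|\ell_i|$ is at least a positive multiple of $s$ on that polytope. Together with Lemma 3(ii), this gives $\eta'>0$ such that $a_i^T\nabla F=\alpha b_i$ wherever $|\ell_i|<\eta's$.

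If $s\ge2u/\eta'$, integrate along the segment from $\rho_u(z)$ to $z$, whose direction lies in $N_u(z)$. This yields $F(z)-F(\rho_u(z))=\alpha\tau_u(z)$, which is the first assertion.

For the second assertion we may assume $s<2u/\eta'$. Regard $J:=F^u-F$ as a PA function of $(z,s,t,u)$. By Lemmas 3(iii) and 5(iii), near $(z_0,0,0,0)$ it is invariant under translation along the smallest flat containing $z_0$. Note here that the terms of $\gamma$ with $z_0\notin Z_i$ are clipped.

Cut the domain of $J$ into polytopes on which $J$ is affine and each $\ell_i$ has constant sign. After decreasing $s_0$, we may ignore those that miss $\{s=u=0\}$. In any other one, choose $(z_0,0,0,0)$ in the relative interior of the face $s=u=0$. On this polytope, $\nabla J$ lies in the span of the $a_i$ with $\ell_i(z_0)=0$. Each such $\ell_i$ vanishes on the whole face. Checking vertices, $|\ell_i|=O(s+u)=O(u)$ on the polytope. Enlarging $C_2$ finishes the proof. ∎

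## 4 A Class of Random Polyhedral Functions

### 4.1 Decomposition over scales

Let $\Lambda\ge1/\delta$ be a large constant, to be fixed in §4.2. For $r\in(0,s_0]$ put $R:=\Lambda r$, and define

$$(\beta_r,\iota_r):=\begin{cases}(\rho_r-\rho_R,\ 0)&\text{if }R\le s_0,\\ (\rho_r,\ 1)&\text{if }R>s_0.\end{cases}$$

Terms involving $\rho_R$ or $\Gamma_R$ are omitted when $R>s_0$.

Let $\Pi:=(0,s_0]\times[-\Xi,\Xi]\times[1,2]$, with Lebesgue measure. For $\pi=(s,\xi,\lambda)\in\Pi$ put

$$\delta_1:=\frac{\eta}{8C_0C_2},\qquad u:=\frac{2\lambda r}{\eta},\qquad U:=\lambda\delta_1R,\qquad \mu:=\ln\frac Uu=\ln\frac{\eta\delta_1\Lambda}{2}>0 .$$

With $t=\xi s$, let $\hat F^v:=F^v$ if $v\le\lambda\delta_1s_0$, and $\hat F^v:=0$ otherwise. Thus $\hat F^U$ is cut off exactly when $R>s_0$. Define

$$e_{r,\pi}:=\hat F^u-\hat F^U,$$

$$B_r:=q(\beta_r)+\iota_r\tau_r+M(r\Gamma_r+R\Gamma_R)-\frac1\mu\int_\Pi e_{r,\pi}\,d\pi .$$

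**Lemma 7.** *On $Y$ we have $\int_0^{s_0}B_r\,dr/r=q\ln\Lambda$.*

*Proof.* The first two terms of $B_r$ equal $D_R+\Delta_R-\Delta_r$ if $R\le s_0$, by (6). They equal $q-\Delta_r$ otherwise. Their integral is therefore $q\ln\Lambda+\int_0^{s_0}D_s\,ds/s$. The third term contributes $2M\int_0^{s_0}\Gamma_s\,ds$.

Since $F^v=F+O(v)$ uniformly, Frullani's cancellation gives
$$\int_0^{s_0}e_{r,\pi}\,\frac{dr}r=\lim_{\epsilon\downarrow0}\int_\epsilon^{\epsilon U/u}F^v\,\frac{dv}v=\mu F(\cdot,s,\xi s).$$
By Lemma 6(i), the last term of $B_r$ cancels both extra integrals. ∎

### 4.2 Randomization at one scale

We now show that each $B_r$ is a mean of convex PA functions. The first step is to dominate the creases of $e_{r,\pi}$ by functions of $\beta_r$.

**Lemma 8.** *There are finitely many unit vectors $w_j$ and a constant $C_3$, independent of $\Lambda$ and $r$, with the following property. For each $r$ there are Borel sets $\Pi_j\subset\Pi$ and Borel functions $\theta_j$ on $\Pi_j$ such that:*

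(i) *the image under $\theta_j$ of Lebesgue measure on $\Pi_j$ has density at most $C_3$;*

(ii) *for almost every $\pi$, $e_{r,\pi}$ shares no wall with $\rho_r$ or $\rho_R$;*

(iii) *off the creases of $\rho_r$ and $\rho_R$, all jumps of $\Phi_\pi\circ\beta_r-e_{r,\pi}$ are nonnegative, where*
$$\Phi_\pi(v):=C_3\sum_{j:\ \pi\in\Pi_j}|w_j^Tv-\theta_j(\pi)|.$$

*Proof.* A wall of $e_{r,\pi}$ is a wall of $F^v$ for $v=u$ or $v=U$. By Lemmas 3(iv) and 6(iii, iv), it is of one of two kinds.

1. It is a wall $w^Tz=c_0+c_1v$ of $\rho_v$, with $c_1\ne0$, and $s<C_2v$.
2. It is a wall of $F$, or the preimage of one under an affine piece of $\rho_v$. Its equation is $w^Tz=c_0+c_3v+(c_1+c_2\xi)s$, with $|c_1+c_2\xi|$ bounded below.

The unit vectors $w$ and the coefficients come from a finite list independent of $\Lambda$ and $r$. Associate with each entry the set of $\pi$ satisfying its stated inequality.

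On that set, the right side of the equation has bounded density. For the second kind, integrate first in $s$. For the first kind, integration in $\lambda$ gives density $O(1/v)$, while $s$ ranges over an interval of length $O(v)$. This proves (ii).

Let $z$ be a generic point of a crease of $e_{r,\pi}$ with normal $w$. The gradients on the two sides differ by a nonzero multiple of $w$. Since $\eta U\ge\eta u\ge2r$, Lemma 6(ii) gives $w\perp N_{2r}(z)$. Hence $w^T\rho_r(z')=w^Tz'$ for $z'$ near $z$.

If $R\le s_0$, write $e_{r,\pi}=(F^u-F)-(F^U-F)$. Lemma 6(iii) gives $w\in L^\perp$, where $L:=L_{2C_2U}(z)$. By (5), $\operatorname{dist}(z,L)\le\eta R/2$. So $\rho_R$ maps a neighbourhood of $z$ into $L$.

In both cases, therefore,
$$w^T\beta_r(z')=w^Tz'-c\qquad\text{near }z,$$
where $c$ is $0$ or is the value of $w^T(\cdot)$ on one of the finitely many flats orthogonal to $w$.

Let $j$ index the entries of the list together with these values of $c$. Let $\theta_j$ be the right side of the equation minus $c$. Then (i) holds. Every crease of $e_{r,\pi}$ lies in a crease of some $|w_j^T\beta_r-\theta_j|$ with $\pi\in\Pi_j$, and that function has jump $2$ there. The jumps of $e_{r,\pi}$ are bounded independently of $\Lambda$, so (iii) holds for large $C_3$. ∎

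Give the $w_j$ small positive weights $\nu_j$, and append the eigenvectors of $\frac12I-\sum\nu_jw_jw_j^T$ to the list, with empty sets $\Pi_j$. We may thus assume
$$\sum_j\nu_jw_jw_j^T=\tfrac12I,\qquad \nu_j>0 .$$
Nothing in this list depends on $\Lambda$. We now fix $\Lambda$ so large that

$$C_3^2/\mu\le\min_j\nu_j .\tag{10}$$

**Lemma 9.** *For $0<r\le s_0$ there is a random convex PA function $\phi_r$ on $Y$, measurable in $r$, with $\mathbb E[\phi_r]=B_r/r$. These functions are uniformly bounded, and their gradients lie in one finite set. Each is $\alpha'$-Neumann for some $\alpha'$ in one finite set.*

*Proof.* Choose $K$, independent of $r$, with $\|\beta_r\|\le Kr$ on $Y$. This is possible because $\|\beta_r\|\le r+R$ if $R\le s_0$, and $r>s_0/\Lambda$ otherwise. Delete from $\Pi_j$ the points with $|\theta_j|>Kr$. This does not affect Lemma 8.

Define a measure on pairs $(\Phi,\psi)$, where $\Phi$ is a convex function of $v$ and $\psi$ is a function on $Y$. It has four parts.

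1. The pairs $(\Phi_\pi,-e_{r,\pi})$ with $s\le R$ have measure $d\pi/\mu$. For $s>R$ we have $e_{r,\pi}=0$, by Lemma 6(iii).
2. The pairs $(|w_j^Tv-\theta|,0)$ with $|\theta|\le Kr$ have the density that brings the total coefficient of $|w_j^Tv-\theta|$ up to $\nu_j\,d\theta$. This density is nonnegative by Lemma 8(i) and (10).
3. The pair $(0,\tau_r)$ has mass $\iota_r$.
4. The pair $(0,0)$ brings the total mass up to $K'r$, with $K'$ independent of $r$.

By (3), the integral of $\Phi$ is $q(v)+\frac n2K^2r^2$ on the ball $\|v\|\le Kr$.

We draw $N$ pairs by systematic sampling [13]. Cut $[-Kr,Kr]$ into intervals of length at most $\epsilon r$. Classify the pairs by their part and, for each $j$, by whether the term in $w_j$ is present and which interval contains its offset. The number $N_0$ of classes is bounded independently of $r$.

Lay the masses of the classes end to end on $[0,K'r)$. Place $N$ points at spacing $K'r/N$, with a uniform random shift. For each point, draw a pair from the conditional distribution of the class containing it. Let $(\bar\Phi,\bar\psi)$ be $K'r/N$ times the sum of the pairs drawn.

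This estimate of the integral is unbiased. Moreover, each class surely receives a weight within $K'r/N$ of its mass. For each $j$, the sampled and true distribution functions of the offsets therefore differ by $O(\epsilon r+N_0r/N)$. Choose $\epsilon$ small and then $N$ large, both independently of $r$. Then surely:

- $\bar\Phi-q$ is $r$-Lipschitz on the ball $\|v\|\le Kr$;
- the coefficient $\bar\iota$ of $\tau_r$ in $\bar\psi$ satisfies $|\bar\iota-\iota_r|\le r$.

Define
$$r\phi_r:=\bar\Phi\circ\beta_r+\bar\psi-\tfrac n2K^2r^2+M(r\Gamma_r+R\Gamma_R).$$
Its mean is $B_r$.

We check that its jumps are almost surely nonnegative. Off the creases of $\rho_r$ and $\rho_R$, this follows from Lemma 8(iii) and the convexity of $\Gamma$. On those creases, the functions $e_{r,\pi}$ contribute nothing, by Lemma 8(ii).

By Lemma 4 and the two properties above, $\bar\Phi\circ\beta_r+\bar\iota\tau_r$ differs by a $4C_1r$-Lipschitz function from $q\circ\sigma_R$ if $R\le s_0$, and from $q$ otherwise. Its jumps are thus at least $-10C_1R$ on the creases of $\rho_R$, and at least $-8C_1r$ on the remaining creases of $\rho_r$. The terms in $\Gamma$ add at least $M\kappa R=10C_1R$ and $M\kappa r=10C_1r$, respectively. So $\phi_r$ is convex.

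Up to a constant, $\phi_r$ is a sum of boundedly many functions of the forms
$$|w_j^T\beta_r-\theta|,\quad e_{r,\pi},\quad \tau_r,\quad \Gamma_r,\quad \Gamma_R,$$
with coefficients from a fixed finite set. These functions are uniformly bounded, and their gradients lie in a fixed finite set. Each is $\alpha'$-Neumann for some $\alpha'\in\{0,\alpha,1,\alpha_0\}$. All choices are Borel in $r$. ∎

### 4.3 Proof of Theorem 2

Let $r$ be uniform on $(0,s_0]$, and put $\phi':=s_0\phi_r/\ln\Lambda$. By Lemmas 7 and 9, $\phi'$ is convex and has mean $q$ on $Y$. Its Neumann constant takes finitely many values $\alpha_k$, with probabilities $p_k>0$.

Let $\phi^{(k)}$ have the law of $\phi'$ conditioned on the value $\alpha_k$, and put $\phi:=\sum_kp_k\phi^{(k)}$. Then $\phi$ is convex and bounded, and has mean $q$. Its gradients lie in a fixed finite set $\{g_j\}$. On $Y$ it equals $\max_j(g_j^Tz+\zeta_j)$, where $\zeta_j:=\min_{z\in Y}(\phi(z)-g_j^Tz)$. This proves (a).

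At points of $Z_i$ interior to $Y$, the derivative of $\phi$ along $a_i$ is now deterministic. Its mean is the corresponding derivative of $q$, which is $b_i$. Hence $\ell_i(g')=0$ for every subgradient $g'$ at such a point.

Finally, let $z\in Y_0\setminus Z_i$ and $g\in\partial\phi(z)$. Let $z'$ be the projection of $z$ onto $Z_i$, and let $g'\in\partial\phi(z')$. Monotonicity of $\partial\phi$ gives
$$0\le(g-g')^T(z-z')=\ell_i(g)\,\ell_i(z),$$
which proves (b). ∎

## 5 Scope of the Representation

### 5.1 Projections as random utility models

Hofbauer and Sandholm [10] showed that a regularized choice rule on the simplex need not arise from random perturbations of the utilities of its vertices. For Euclidean projection onto any polytope, finitely many suitably chosen points of the polytope do suffice, and the representation holds on the whole space.

**Corollary 1.** *For every nonempty polytope $P\subset\mathbb R^n$ there are points $g_1,\dots,g_N\in P$ and a bounded random vector $\zeta$ such that*
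$$\max_{z\in P}\big(x^Tz-q(z)\big)=\mathbb E\Big[\max_j(g_j^Tx+\zeta_j)\Big]\qquad\text{for all }x\in\mathbb R^n .$$
*Consequently, the projection of $x$ onto $P$ is the expected maximizing point $g_j$.*

*Proof.* Write $P=\{z:\ell_i(z)\ge0\ \forall i\}$ and apply Theorem 2 with $Y_0=P$. By (b), we may delete all $g_j\notin P$.

Let $z$ be the projection of $x$ onto $P$. Then $g^T(x-z)\le z^T(x-z)$ for all $g\in P$. By (b), equality holds for the $g_j$ that are maximal at $z$, because they lie in every $Z_i$ containing $z$. So $\phi(x)=\phi(z)+z^T(x-z)$, whose mean is $x^Tz-q(z)$. The last assertion follows by differentiation. ∎

### 5.2 Semidefinite recourse

The function
$$f(x):=(\|x\|-1)_+=\min\left\{y\ge0:\ \begin{pmatrix}1+y+x_1&x_2\\x_2&1+y-x_1\end{pmatrix}\succeq0\right\}$$
is the recourse function of an SSDP with one scenario. The following observation is in the spirit of [12].

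**Proposition 1.** *On $[-2,2]^2$, $f$ is not the objective function of any SQP (1, 2), and hence not of any SLP, whatever the event space.*

*Proof.* Otherwise $f=\mathbb E[G_\omega]$, where almost surely $G_\omega$ is a finite optimal value function of a convex quadratic program on the square. On a segment where $f$ is affine, the midpoint convexity gap of $G_\omega$ is nonnegative and has mean zero. Using countably many segments and continuity, $G_\omega$ is almost surely affine on the unit disc, and on every radial segment between radii $1$ and $3/2$.

Subtract from $G_\omega$ the affine function that it equals on the unit disc. The difference is nonnegative. Its zero set is the projection of the solution set of a convex quadratic program, so it is a polygon containing the disc.

The boundary of this polygon touches the unit circle at finitely many points. So the difference vanishes on an initial part of all but finitely many of the radial segments, and therefore on the whole of them. Thus $G_\omega$ is affine on the disc of radius $3/2$. Then so is $f$, a contradiction. ∎

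## 6 Concluding Remarks

Under Assumptions 1 and 2, quadratic costs can be traded exactly for randomness in the right-hand side of a linear program. Semidefinite constraints cannot always be traded in this way.

Two restrictions in Theorem 1 are unavoidable. The linear equivalent is globally Lipschitz, so it cannot match quadratic growth on an unbounded set. It also needs infinitely many realizations unless the objective is polyhedral.

Our construction uses compactness and gives no useful bound on the number of rows of $\tilde T$, so we claim no computational gain. We do not know whether polynomially many rows suffice, or whether Theorem 1 extends to continuously distributed $H$, $d$ and $W$.
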